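# The Steiner Polynomial and the Complexity of Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin's method of centers of gravity is run with a weight built from the parallel bodies of the feasible set. Its number of steps is bounded by the logarithm of a ratio of two sums of Steiner coefficients, one for the feasible set and one for the optimal set. The dimension does not appear.

The main result is a converse, valid for every convex body and every norm. Suppose that some method, even a randomized one, minimizes every 1-Lipschitz convex function to each accuracy $\varepsilon$ with $O(\varepsilon^{-r})$ oracle calls, where $r<1$. Then the weighted method, built on a suitable ellipsoid, obeys the same bound up to a factor depending only on $r$. The same holds for polylogarithmic rates. For exponents $r>1$ the Steiner bound is no longer sharp.

Keywords: Centers of gravity, oracle complexity, Steiner polynomial, intrinsic volumes, nondifferentiable optimization.

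## 1. Introduction

Levin's method [9] removes a fixed fraction of the volume of the localization set at each step. Nemirovskii and Yudin [18] showed that its $O(n\log(1/\varepsilon))$ oracle calls are optimal when $\varepsilon$ is small in relation to the dimension $n$. At moderate accuracies, the number of calls needed depends on the shape of the feasible set and on the norm in which the function is Lipschitz.

Goffin [6] brought more of the geometry into the analysis of Levin's method and of the ellipsoid method. He bounded the best recorded value by comparing the volume of the localization set with the Steiner polynomial of the optimal set, so that each coefficient of this polynomial gives a rate of convergence. These are upper bounds. They leave open whether such quantities describe the difficulty of the problem, or only the behavior of two algorithms.

Matching bounds are known mainly for particular bodies. Boxes and $\ell_p$ balls are treated in [2, 18], and the Euclidean ball, for all dimensions and accuracies, in [19]. Bullins, Guzmán, Martínez-Rubio and Molina [3] recently settled, up to logarithms, the case of an $\ell_p$ ball and an $\ell_q$ norm with $p<q$. They use a game whose value they bound by the sequential fat-shattering dimension. Martínez-Rubio and Guzmán [13] gave efficient methods for these problems, using the mean width when the norm is Euclidean; see also [11]. Gladin [5] adapts a cutting plane method to the dimension spanned by the subgradients. For general bodies and norms, Srebro and Sridharan [24] showed that the ordinary fat-shattering dimension is a lower bound.

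This paper studies an arbitrary convex body $K$ and an arbitrary norm, with unit ball $U$. For an ellipsoid $E$, let $W(K;E)$ be the sum of the suitably normalized coefficients of the Steiner polynomial $t\mapsto V[K+tE]$, and put

$$\Lambda(\varepsilon)=\inf\{\log W(K;E):E\subset\varepsilon U\}.$$

Section 2 gives a method that reaches accuracy $2\varepsilon$ in $1+10\Lambda(\varepsilon)$ steps, and sooner if the optimal set is large. Section 3 shows that $\Lambda$ also bounds the complexity from below, in the following sense.

- For the separation problem and any $p<1$, $\Lambda(\varepsilon)$ is at most a constant $C_p$ times $1+\sup_{t\le1}t^pN(t\varepsilon)$, where $N$ is the deterministic complexity.
- For minimization the same holds, even against randomized methods, with an extra factor $\log\log(16R/\varepsilon)$. Here $R\ge\varepsilon$ is the diameter of $K$.
- That factor disappears for the rates $\varepsilon^{-r}$, $r<1$, and $\log^r(1/\varepsilon)$, $r\ge1$.

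For these rates, then, one explicit geometric quantity gives the complexity up to constants and one method attains it. Neither randomization nor a non-Euclidean proximity function improves the order. The Steiner bound is not sharp for exponents above one, and exponent one is not treated. Only oracle calls are counted; the cost of computing $E$ and the centers of gravity is not considered.

Section 4 contains the geometry behind the converse, and several of its ideas have earlier sources. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [4] compare a volume bound for vector balancing with a factorization through Euclidean space, up to powers of $\log n$. Theorem 4.6 is a dimension-free relative of that result. Lemma 4.3 follows the line of Milman and Pisier [16], and Lemma 4.4 that of Paouris [20] and E. Milman [15]. The sum $W$ is the Wills functional, whose relation to covering numbers is described by Mourtada [17]. Volumes of parallel bodies were used as potentials in contextual search by Liu, Paes Leme and Schneider [10].

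## 2. A general upper bound

Let $K\subset\mathbb R^n$ be a convex body. Let $\|\cdot\|$ be a norm with unit ball $U$ and dual unit ball $G$, and let $R$ be the diameter of $K$ in this norm. The Euclidean norm and ball are $|\cdot|$ and $B$. The volume of a set in $\mathbb R^j$ is $V[\cdot]$, and $\omega_j$ is the volume of the Euclidean unit ball there. Logarithms are natural and ellipsoids are centered at the origin. The letter $C$ denotes constants that depend only on their subscripts and may change from line to line.

The intrinsic volumes $V_j$ of a nonempty compact convex set $S$ are defined by Steiner's formula

$$V[S+tB]=\sum_{j=0}^n\omega_{n-j}V_j(S)\,t^{n-j}.$$

Put $\gamma(x)=e^{-\pi|x|^2}$. Integrating the formula against $2\pi te^{-\pi t^2}dt$ gives Hadwiger's identity [7]:

$$W(S):=\sum_jV_j(S)=\int\sup_{y\in S}\gamma(x-y)\,dx. \tag{1}$$

For an ellipsoid $E=AB$, put $V_j(S;E)=V_j(A^{-1}S)$ and $W(S;E)=W(A^{-1}S)$. Then (1) holds for $W(S;E)$ with the Gaussian density $\gamma_E(x)=\gamma(A^{-1}x)/|\det A|$ in place of $\gamma$.

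Enlarging $E$ convolves $\gamma_E$ with another Gaussian law, so it can only decrease $W(S;E)$. In particular, for the Euclidean norm,

$$\Lambda(\varepsilon)=\log\sum_jV_j(K)\,\varepsilon^{-j}.$$

**Definition 2.1:**

In the *minimization problem*, $f$ is a convex function on $\mathbb R^n$ that is 1-Lipschitz for $\|\cdot\|$. The oracle returns the value and an arbitrary subgradient at any point. One must find $x\in K$ with $f(x)\le\min_Kf+\varepsilon$. The least number of calls that suffices for a deterministic method is $N_{\rm det}(\varepsilon)$. For a randomized method, required to succeed with probability at least $1/2$ on every instance, it is $N_{\rm ran}(\varepsilon)$.

In the *separation problem*, an unknown convex set $D$ contains $y+\varepsilon U$ for some $y\in K$. The oracle either accepts the query $x$ as a point of $D$, or rejects it and returns $g\ne0$ with $\langle g,z-x\rangle\le0$ for all $z\in D$. The least worst-case number of rejections with which a deterministic method finds a point of $D$ is $N_{\rm sep}(\varepsilon)$.

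**The weighted method of centers of gravity:**

*Step 1.* Choose an ellipsoid $E\subset\varepsilon U$. Put $w(x)=\sup_{y\in K}\gamma_E(x-y)$, $P_0=\mathbb R^n$ and $k=1$.

*Step 2.* Let $x_k$ be the center of gravity of $w$ restricted to $P_{k-1}$. In the separation problem, query $x_k$; stop if it is accepted, and otherwise call the answer $g_k$.

In the minimization problem, let $z_k$ be a point of $K$ nearest to $x_k$ in the norm $\|\cdot\|$.

- If $\|x_k-z_k\|>\varepsilon$, take $g_k\in G$ with $\langle g_k,x_k-y\rangle>\varepsilon$ for all $y\in K$.
- Otherwise query $z_k$, record $f(z_k)$, and let $g_k$ be the subgradient. Stop if $g_k=0$.

*Step 3.* Put $H_k=\{x:\langle g_k,x-x_k\rangle\le0\}$ and $P_k=P_{k-1}\cap H_k$. Increase $k$ by one and return to Step 2.

**Lemma 2.2:**

Let $S\subset K$ be nonempty, compact and convex. If $H_1,\dots,H_k$ all contain $S+E$, then

$$k\le10\log\frac{W(K;E)}{W(S;E)}.$$

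*Proof:*

Choose coordinates in which $E=B$. The weight $w$ is log-concave, so Grünbaum's inequality (Theorem 4.1 v) gives

$$\int_{P_k}w\le(1-1/e)^k\,W(K).$$

Let $L$ be the span of the unit normals $a_1,\dots,a_k$ of the cuts, and let $Z=\{v:|\langle a_i,v\rangle|\le1\text{ for all }i\}$. Then $S+Z\subset P_k$. For $x\in L$, the symmetry of $Z$ gives

$$\int_{L\cap Z}\gamma(x-v)\gamma(v)\,dv=\gamma(x)\int_{L\cap Z}\cosh(2\pi\langle x,v\rangle)\,e^{-2\pi|v|^2}dv\ge\gamma(x)\int_{L\cap Z}e^{-2\pi|v|^2}dv.$$

The last integral is $2^{-\dim L/2}$ times the probability that a Gaussian vector in $L$, with covariance $I/4\pi$, lies in $Z$. Each of the $k$ slabs has probability above $0.999$. By Šidák's inequality [23], the integral is at least $2^{-k/2}0.999^k\ge0.7^k$.

The component of $x$ orthogonal to $L$ factors out of $\gamma$. Hence, for every $x\in\mathbb R^n$,

$$\int_L\gamma(z)\,(\gamma1_Z)(x-z)\,dz\ge0.7^k\gamma(x).$$

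For $y\in S$ one has $(w1_{P_k})(u)\ge(\gamma1_Z)(u-y)$ for all $u$. Therefore

$$\int_L\gamma(z)\,(w1_{P_k})(x-z)\,dz\ge0.7^k\sup_{y\in S}\gamma(x-y).$$

Integration over $x$ gives $\int_{P_k}w\ge0.7^kW(S)$. The lemma follows, since $\log(0.7/(1-1/e))>1/10$. Q.E.D.

**Theorem 2.3:**

Let $S\subset K$ be nonempty, compact and convex. After $k>10\log(W(K;E)/W(S;E))$ steps of the minimization method, or on earlier termination, some recorded value is at most $\max_Sf+2\varepsilon$. Moreover,

$$N_{\rm det}(2\varepsilon)\le1+10\Lambda(\varepsilon),\qquad N_{\rm sep}(\varepsilon)\le10\Lambda(\varepsilon).$$

*Proof:*

Termination occurs only at a minimizer. Suppose that every recorded value exceeds $\max_Sf+2\varepsilon$. If $z_i$ is queried, then $g_i\in G$, and for $y\in S$,

$$\langle g_i,x_i-y\rangle\ge f(z_i)-f(y)-\varepsilon>\varepsilon.$$

In the other case $\langle g_i,x_i-y\rangle>\varepsilon$ by construction. Thus $H_i\supset S+\varepsilon U\supset S+E$ for every $i\le k$, which contradicts Lemma 2.2.

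For the bound on $N_{\rm det}$, take for $S$ a single minimizer, so that $W(S;E)=1$. For $N_{\rm sep}$, apply Lemma 2.2 to the center $y$ of the ball contained in $D$. Q.E.D.

The method does not need to know $S$. Suppose that the optimal set $S^*$ has dimension $s$, and take $E=\varepsilon E_0$ with $E_0\subset U$ and $\varepsilon\le1$. Then accuracy $2\varepsilon$ is reached within

$$1+10(n-s)\log\frac1\varepsilon+10\log\frac{W(K;E_0)}{V_s(S^*;E_0)}$$

steps. This recovers the dependence on $n-s$ found in [6].

## 3. A general converse

**Definition 3.1:**

Call a linear map $T:\mathbb R^n\to\mathbb R^j$ *admissible* if its rows belong to $G$. Put

$$\Phi(\varepsilon)=\max\log\frac{V[TK]}{\varepsilon^j},$$

where the maximum is over $0\le j\le n$ and admissible $T$, and $j=0$ contributes zero.

Let $m(s)$ be the largest $j$ for which some admissible image $TK$ contains a translate of $[0,s]^j$. Thus $m(s)=0$ for $s>R$.

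Two geometric inequalities are proved in Section 4 (Lemma 4.2 and Theorem 4.6). For $0<p<1$,

$$\Phi(\varepsilon)\le20\int_{\varepsilon/4}^\infty m(s)\,\frac{ds}s, \tag{2}$$

$$\Lambda(\varepsilon)\le C_p\Big[1+\sup_{0<t\le1}t^p\,\Phi(t\varepsilon)\Big]. \tag{3}$$

It remains to bound $\Phi$ and $m$ by the complexities.

**Lemma 3.2:**

$\Phi(4e\varepsilon)\le N_{\rm sep}(\varepsilon)\log4$.

*Proof:*

Assume that $\Phi(4e\varepsilon)>0$, and let $T$, with rows $g_1,\dots,g_j$, attain the maximum. An adversary maintains a convex set $A\subset TK$, initially $TK$.

Suppose that $V[A]\ge(4e\varepsilon)^j$, and let $Y$ be uniform on $A$. Entropy is subadditive, so some coordinate $Y_i$ has entropy at least $\log(4e\varepsilon)$. Its density is log-concave, and hence at most $1/(4\varepsilon)$ by Theorem 4.1 v.

Given a query $x$, the slab $|Y_i-\langle g_i,x\rangle|\le\varepsilon$ therefore has probability at most $1/2$. One of its two open sides has probability at least $1/4$. The adversary keeps that side and returns $g_i$ or $-g_i$ accordingly. A repeated query receives its earlier answer.

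This yields at least $\Phi(4e\varepsilon)/\log4$ rejections. They are all valid for $D=y+\varepsilon U$, where $y\in K$ is any point whose image lies in the final set $A$. Q.E.D.

The next proof uses the string guessing argument of Braun, Guzmán and Pokutta [2], arranged so that queries may lie anywhere in $\mathbb R^n$.

**Lemma 3.3:**

If $s>8\varepsilon$, then $m(s)\log_{64}(s/8\varepsilon)\le4\,(1+N_{\rm ran}(\varepsilon))$.

*Proof:*

Let $m=m(s)\ge1$, and let $T$ be admissible with $TK\supset b+[-s/2,s/2]^m$. Put $L=\lceil\log_{64}(s/8\varepsilon)\rceil$. Draw $u_0,\dots,u_{L-1}$ independently and uniformly from $\{-1,1\}^m$, and define

$$r_l=16^{-l},\qquad c_0=0,\qquad c_{l+1}=c_l+\tfrac12r_lu_l,$$

$$h_l(y)=4^{-l}\big(\|y-c_{l+1}\|_\infty-\tfrac14r_l\big),\qquad \phi=\max(0,h_0,\dots,h_{L-1}).$$

The function $f(x)=\frac s2\,\phi(2(Tx-b)/s)$ is convex and 1-Lipschitz. For $l'>l$ one has $\|c_{l'}-c_{l+1}\|_\infty\le r_l/30$. Hence $\phi(c_L)=0$, and since $c_L\in[-1,1]^m$, also $\min_Kf=0$.

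At a point $y$, scan the levels $l=0,1,\dots$ in order. Within level $l$, put $z=y-c_l$ and scan the coordinates in order of decreasing $|z_i|$. Stop at the first *mismatch*, meaning a coordinate with $u_{l,i}=-\operatorname{sign}z_i$, where $\operatorname{sign}0=1$.

Suppose that the scan stops at level $l$ and coordinate $i$. Then $|y_i-c_{l+1,i}|=|z_i|+r_l/2$, and no unscanned coordinate gives a larger value. Thus $\rho=\|y-c_{l+1}\|_\infty$ is attained at a scanned coordinate, and $\rho\ge r_l/2$. For $l'>l$ it follows that

$$h_l(y)\ge4^{-l}\rho/2\ge64^{-l}/4,\qquad h_{l'}(y)\le4^{-l-1}(\rho+r_l/30)<h_l(y).$$

So $\phi(y)$ is attained by an affine piece that involves only scanned signs. Let the oracle use the first such piece. Its answer is then determined by the scanned signs. This is also true if there is no mismatch, since all signs are then scanned.

Each sign seen for the first time ends the scan with conditional probability $1/2$. A scan therefore reveals at most two new signs in expectation.

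Scan the output as one further query. A mismatch there gives $f\ge s\,64^{-(L-1)}/8>\varepsilon$, so success requires that all $mL$ signs be revealed. A method with $N$ calls and success probability at least $1/2$ must therefore satisfy $mL/2\le2(N+1)$. Q.E.D.

**Theorem 3.4:**

For every convex body, every norm, every $\varepsilon>0$ and every $0<p<1$,

$$N_{\rm sep}(\varepsilon)\le10\Lambda(\varepsilon)\le C_p\Big[1+\sup_{0<t\le1}t^pN_{\rm sep}(t\varepsilon)\Big].$$

Also $\Lambda(\varepsilon)\le C\,(n+N_{\rm sep}(\varepsilon))$.

*Proof:*

The first inequality is Theorem 2.3. The second follows from (3) and $\Phi(t\varepsilon)\le2N_{\rm sep}(t\varepsilon/4e)$. For the last, use (3) with $p=1/2$, Lemma 3.2, and the bound $\Phi(t\varepsilon)\le\Phi(4e\varepsilon)+n\log(4e/t)$. Q.E.D.

**Theorem 3.5:**

For every convex body and every norm, the following hold.

i) If $0<\varepsilon\le R$ and $0<p<1$, then

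$$\Lambda(\varepsilon)\le C_p\log\log(16R/\varepsilon)\Big[1+\sup_{0<t\le1}t^pN_{\rm ran}(t\varepsilon)\Big].$$

ii) Let $\psi(\varepsilon)=(R/\varepsilon)^r$ with $0<r<1$, or $\psi(\varepsilon)=\log^r(eR/\varepsilon)$ with $r\ge1$. For a function $F$ put

$$[F]=\sup_{0<\varepsilon\le R}\frac{1+F(\varepsilon)}{\psi(\varepsilon)}.$$

Then $[N_{\rm ran}]$, $[N_{\rm det}]$, $[N_{\rm sep}]$ and $[\Lambda]$ agree up to factors that depend only on $r$.

*Proof:*

i) Let $\delta\le R$. Lemma 3.3 at accuracy $\delta/100$ gives, for $s\ge\delta/4$,

$$m(s)\le\frac{C\,(1+N_{\rm ran}(\delta/100))}{\log(12.5\,s/\delta)}.$$

By (2),

$$\Phi(\delta)\le C\log\log(16R/\delta)\,(1+N_{\rm ran}(\delta/100)).$$

Now apply (3) with the exponent $(1+p)/2$, and note that for $t\le1$,

$$t^{(1-p)/2}\log\log(16R/t\varepsilon)\le C_p\log\log(16R/\varepsilon).$$

ii) Take $p=r$ in the first case and $p=1/2$ in the second. Then $t^p\psi(t\varepsilon)\le C_r\psi(\varepsilon)$ for $t\le1$ and $\varepsilon\le R$. Theorem 2.3, Lemma 3.2 and (3) give

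$$[N_{\rm ran}]\le[N_{\rm det}]\le C_r[\Lambda],\qquad[\Lambda]\le C_r[\Phi],\qquad[\Phi]\le C_r[N_{\rm sep}],\qquad[N_{\rm sep}]\le10[\Lambda].$$

It remains to prove $[\Phi]\le C_r[N_{\rm ran}]$. Let $s\le R$.

In the first case, Lemma 3.3 at accuracy $s/512$ gives $m(s)\le C_r[N_{\rm ran}](R/s)^r$.

In the second case, put $\ell=\log(eR/s)\ge1$ and use the accuracy $\delta=se^{-\ell}/8$. Then $\log(s/8\delta)=\ell$ and $\log(eR/\delta)\le5\ell$. Hence $m(s)\le C_r[N_{\rm ran}]\,\ell^{r-1}$.

In both cases (2) completes the proof. Q.E.D.

The restriction on the exponent cannot be relaxed beyond one.

**Proposition 3.6:**

Let $K=U=B$ and $1<p\le2$. Then $\Lambda(1)\ge\lfloor\sqrt n/e\rfloor$, whereas

$$t^pN_{\rm sep}(t)+t^pN_{\rm det}(t)\le Cn^{1-p/2}\qquad(0<t\le1).$$

*Proof:*

One has $V_j(B)=\binom nj\omega_n/\omega_{n-j}\ge(\sqrt n/j)^j$. The choice $j=\lfloor\sqrt n/e\rfloor$ gives the first claim.

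Both complexities are at most $Ct^{-2}$, by the perceptron and subgradient methods [18]. They are also at most $C\sqrt n/t$, by Theorem 2.3 and the inequality $\log W\le V_1$. Use the first bound for $t\ge n^{-1/2}$ and the second otherwise. Q.E.D.

The theory can be applied without exhibiting the ellipsoid. In the following example the standard dimension-free bound for mirror descent is $O(\varepsilon^{-q})$.

**Corollary 3.7:**

Let $K=\{0\le x_1\le\dots\le x_n\le1\}$ and $\|x\|=(n^{-1}\sum|x_i|^q)^{1/q}$, where $2\le q<\infty$. If $\varepsilon\le1$ and $n\ge\varepsilon^{-q/(q+1)}$, then $1+N_{\rm ran}(\varepsilon)$ and $1+N_{\rm det}(\varepsilon)$ are of order $\varepsilon^{-q/(q+1)}$. The constants depend only on $q$.

*Proof:*

For $m\le n$, divide the coordinates into $m$ consecutive blocks, each of relative size at least $1/2m$. On block $i$ let $x$ take any constant value in $[(i-1)/m,\,i/m]$. The block averages multiplied by $(2m)^{-1/q}$ belong to $G$, and they fill a cube of side $(2m)^{-1/q}/m$. Lemma 3.3 gives the lower bound.

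Conversely, let $g_1,\dots,g_m\in G$ map $K$ onto a set containing a cube of side $s$. Choose preimages $x_u\in K$ of its vertices, indexed by $u\in\{-1,1\}^m$.

By the entropy bound for monotone functions [25, Theorem 2.7.5], $K$ can be divided into at most $e^{m/8}$ sets of diameter at most $C_q/m$. Select one of the points $x_u$ from each set that contains any, and let $x_{u'}$ be the point selected from the set containing $x_u$. Then, with $\|\cdot\|_*$ the dual norm,

$$\frac s2\big(m-\langle u,u'\rangle\big)=\Big\langle\sum_iu_ig_i,\;x_u-x_{u'}\Big\rangle\le\frac{C_q}m\Big\|\sum_iu_ig_i\Big\|_*.$$

Take $u$ uniformly at random. As $u'$ has at most $e^{m/8}$ values, $\mathbb E\langle u,u'\rangle\le m/2$. The dual space has type $q/(q-1)$ with constant one, so the expected dual norm is at most $m^{1-1/q}$.

Hence $m(s)\le C_qs^{-q/(q+1)}$. The upper bound follows from (2), (3) and Theorem 2.3. Q.E.D.

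## 4. Volumes and ellipsoids

This section proves (2) and (3). The least number of translates of $A'$ that cover $A$ is written $\mathcal N(A,A')$, and $h$ denotes differential entropy. The published results that are needed are collected first.

**Theorem 4.1:**

Let $A\subset\mathbb R^d$ be nonempty, compact and convex.

i) [14, 17, 21] $W$ is increasing, independent of the ambient space, and multiplicative on orthogonal products. Moreover,

$$\log W(A)\le V_1(A)\le C\int_0^{\operatorname{diam}A}\sqrt{\log\mathcal N(A,\delta B)}\,d\delta.$$

ii) (Kubota [22]) $V_j(A)$ is at most $\binom dj$ times the largest volume of an orthogonal projection of $A$ of rank $j$.

iii) [22] $V[A-A]\le4^dV[A]$. If $P_I$ denotes the projection on the coordinates in $I$, then

$$V[A+[0,t]^d]=\sum_It^{d-|I|}V[P_IA].$$

iv) (Pisier [21, Chapter 7]) Let $A$ be a symmetric convex body and $0<\tau<2$. There is an ellipsoid $\mathcal E$ such that, for all $t\ge1$, both $\mathcal N(A,t\mathcal E)$ and $\mathcal N(\mathcal E,tA)$ are at most $\exp(C_\tau d\,t^{-\tau})$.

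v) [1, 12] Let $Y\in\mathbb R^d$ have a log-concave density $\varphi$ and covariance $Q$. A halfspace whose boundary contains the mean has probability at most $1-1/e$. Also

$$-\log\|\varphi\|_\infty\le h(Y)\le d-\log\|\varphi\|_\infty,\qquad h(Y)\le\tfrac12\log\det(2\pi eQ).$$

vi) (The slicing theorem of Klartag and Lehec [8], in its equivalent form for densities) In the setting of v, $\|\varphi\|_\infty(\det Q)^{1/2}\le C^d$.

The first lemma belongs to the family of results that find cubes in coordinate projections; compare Vershynin [26].

**Lemma 4.2:**

Inequality (2) holds.

*Proof:*

As a function of $\log\varepsilon$, $\Phi$ is a maximum of finitely many affine functions, with slopes $-j$. It vanishes for $\varepsilon\ge R$. So it suffices to show that if $T:\mathbb R^n\to\mathbb R^j$, $j\ge1$, attains the maximum at $\varepsilon$, then $j\le20\,m(\varepsilon/4)$.

Put $A=TK$ and $J=[0,\varepsilon/2]^j$. Maximality gives $V[P_IA]\le\varepsilon^{|I|-j}V[A]$ for all $I$. By Theorem 4.1 iii,

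$$V[A+J]\le(3/2)^jV[A].$$

The function $y\mapsto V[A\cap(y+J)]$ has integral $V[A]V[J]$ and is supported on a translate of $A+J$. Hence $A$ fills at least a fraction $(2/3)^j$ of some translate of $J$.

Up to a null set, that translate is a disjoint union of translates of $\{0,\varepsilon/4\}^j$. One of these has at least $(4/3)^j$ points in $A$. Now

$$\sum_{i\le j/20}\binom ji\le(20e)^{j/20}<(4/3)^j.$$

By the Sauer–Shelah lemma, these points realize all patterns on some set of more than $j/20$ coordinates. By convexity, the corresponding projection of $A$ contains a cube of side $\varepsilon/4$. Q.E.D.

In the next three lemmas $K$ is symmetric about the origin. A positive definite matrix $\Sigma$ is identified with the ellipsoid $\Sigma^{1/2}B$. Say that $\Sigma$ *has radius* $\varepsilon$ if this ellipsoid lies in $\varepsilon U$, that is, if $g^{\mathsf T}\Sigma g\le\varepsilon^2$ for all $g\in G$. Put

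$$\Psi(\Sigma)=\max_T\log\frac{V[TK]}{\det(T\Sigma T^{\mathsf T})^{1/2}}.$$

Here $T$ ranges over *all* surjective linear maps $\mathbb R^n\to\mathbb R^j$ with $0\le j\le n$. The function $\Psi$ is nonnegative and decreasing in $\Sigma$.

**Lemma 4.3:**

Let $0<\theta<1$ and $M\ge1$. If $\Psi(t^2\Sigma)\le Mt^{-\theta}$ for $0<t\le1$, then $\log W(K;\Sigma)\le C_\theta M$.

*Proof:*

Take $\Sigma=I$. Fix $\tau<2$ such that $\beta=2\tau/(2+\tau)$ exceeds $\theta$. All constants in this proof depend only on $\theta$.

Let $A$ be an orthogonal projection of $K$ of dimension $d>M$, and let $\mathcal E$ be its ellipsoid from Theorem 4.1 iv. Let $F$ be spanned by the $j=\lfloor d/2\rfloor$ longest axes of $\mathcal E$, and let $a$ be the $j$th largest semiaxis. The hypothesis, with $t=(M/d)^{1/\theta}$, gives

$$\omega_ja^j\le V[P_F\mathcal E]\le e^{Cd}\,V[P_FK]\le e^{Cd}\,t^je^d.$$

Since $j\ge d/3$, it follows that

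$$a\le C\sqrt d\,(M/d)^{1/\theta}. \tag{4}$$

Let $A'$ be the projection of $A$ on the span of the remaining axes. The projection of $\mathcal E$ on this span lies in $aB$. Therefore

$$\log\mathcal N(A',\delta B)\le H(\delta):=Cd\,(a/\delta)^\tau\qquad\text{for all }\delta>0.$$

For $\delta\ge a$ this is Theorem 4.1 iv. For $\delta<a$ it follows by covering each ball of radius $a$ with $(3a/\delta)^d$ balls of radius $\delta$.

Choose $\rho$ with $\rho^2=H(\rho)$, so that $\rho^2=Cd\,(a/\sqrt d)^\beta$. Cover $A'$ by at most $e^{\rho^2}$ intersections of $A'$ with balls of radius $\rho$. As $\tau<2$, Theorem 4.1 i shows that each piece has

$$\log W\le C\int_0^{2\rho}\sqrt{H(\delta)}\,d\delta\le C\rho^2.$$

By (1), $W(A')$ is at most the sum of the values of $W$ on the pieces. With (4) this gives

$$\log W(A')\le CM\,(M/d)^{\beta/\theta-1}. \tag{5}$$

Now start from $A=K$, split off $A'$, replace $A$ by $P_FA$, and repeat until the dimension is at most $M$. The dimension at least halves each time and $\beta>\theta$, so the bounds (5) sum to at most $CM$.

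Every projection of the last set has volume at most $e^M$. By Theorem 4.1 ii, that set has $W\le2^Me^M$. Finally, $K$ lies in the orthogonal product of all the sets obtained, and $W$ is increasing and multiplicative. Q.E.D.

The passage to a general norm rests on the covariance of the weight used by the method. This covariance is large enough to control all linear images of $K$. Yet its admissible images are controlled by those of $K$.

**Lemma 4.4:**

Let $\Sigma$ have radius $\varepsilon$, and put $\mu=\log W(K;\Sigma)$. Let $X$ have density proportional to the weight $w$ of Step 1 for the ellipsoid $\Sigma$, and let $Q$ be the covariance of $X$. Then

i) $\Psi(s^2Q)\le12\mu/s$ for $s\ge12$;

ii) there is a universal constant $C_1$ such that every admissible $T$ with $j$ rows satisfies

$$\det(TQT^{\mathsf T})\le(C_1\varepsilon)^{2j}e^{2\Phi(\varepsilon)}.$$

*Proof:*

Choose coordinates in which $\Sigma=I$. Then $w(x)=e^{-\pi d(x,K)^2}$, where $d$ is the Euclidean distance, and $|g|\le\varepsilon$ for $g\in G$.

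i) Let $T$ be surjective of rank $j\ge1$, with kernel $L$. The density $\varphi$ of $TX$ is even and log-concave, and $\varphi(Tx)$ is proportional to $\int_{x+L}w$.

For $x\in K$ this integral is at least $\int_L\gamma=1$. On the other hand, $\int_Lw\le W(P_LK)$, and $W(P_LK)\le W(K)$ by (1) and Fubini's theorem. Thus $\varphi\ge e^{-\mu}\varphi(0)$ on $TK$.

Put $\eta=\min(1,j/\mu)$. By log-concavity, $\varphi\ge e^{-j}\varphi(0)$ on $\eta TK$. Hence $1\ge e^{-j}\varphi(0)\,\eta^jV[TK]$. Since $\varphi(0)=\|\varphi\|_\infty$ and $e\sqrt{2\pi e}<12$, Theorem 4.1 v gives

$$V[TK]\le(12/\eta)^j\det(TQT^{\mathsf T})^{1/2}.$$

So $T$ contributes at most $j\log(12/\eta s)$ to $\Psi(s^2Q)$. This is nonpositive if $j\ge\mu$, and at most $12\mu/s$ otherwise.

ii) One may assume that $T$ is surjective. Let $\xi$ be $X$ minus its Euclidean projection on $K$. The gradient of $\pi d(\cdot,K)^2$ is $2\pi$-Lipschitz and equals $2\pi\xi$ at $X$. Integration by parts therefore gives $\mathbb E\langle g,\xi\rangle^2\le|g|^2/2\pi$.

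Define $\phi(y)=\min_{a\in TK}\|y-a\|_1/\varepsilon$. Then $\mathbb E\,\phi(TX)\le\mathbb E\|T\xi\|_1/\varepsilon\le j$. By Gibbs' inequality,

$$h(TX)\le j+\log\int e^{-\phi}.$$

Put $J=[0,\varepsilon]^j$. For $a\in TK$ and $z\in a+J$ one has $e^{-\|y-a\|_1/\varepsilon}\le e^je^{-\|y-z\|_1/\varepsilon}$. Averaging over $z$ gives

$$e^{-\phi(y)}\le(e/\varepsilon)^j\int_{TK+J}e^{-\|y-z\|_1/\varepsilon}\,dz.$$

Integrate over $y$ and use Theorem 4.1 iii:

$$\int e^{-\phi}\le(2e)^j\,V[TK+J]\le(4e\varepsilon)^je^{\Phi(\varepsilon)}.$$

Finally, $\det(TQT^{\mathsf T})^{1/2}\le C^je^{h(TX)}$ by Theorem 4.1 v and vi. Q.E.D.

**Lemma 4.5:**

Under the assumptions of Lemma 4.4, there is a matrix $\Sigma'$ of radius $4C_1\varepsilon$ such that

$$\Psi(s^2\Sigma')\le12\mu/s+2\Phi(\varepsilon)\qquad(s\ge12).$$

*Proof:*

Put $\delta=C_1\varepsilon$. Given $g_1,\dots,g_j\in G$, let

$$\Sigma_j=\Big(Q^{-1}+\delta^{-2}\sum_{i\le j}g_ig_i^{\mathsf T}\Big)^{-1},\qquad\Delta_j=\frac{\det Q}{\det\Sigma_j}.$$

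Start from $j=0$. As long as some $g\in G$ has $g^{\mathsf T}\Sigma_jg>15\delta^2$, take it as $g_{j+1}$. Each such step multiplies $\Delta_j$ by more than $16$.

Let $T$ have the rows $g_1,\dots,g_j$. Expanding in principal minors and applying Lemma 4.4 ii to each of them gives

$$16^j\le\Delta_j=\det(I+\delta^{-2}TQT^{\mathsf T})\le2^je^{2\Phi(\varepsilon)}.$$

So the process stops, with $8^j\le e^{2\Phi(\varepsilon)}$ and hence $\Delta_j\le e^{4\Phi(\varepsilon)}$. The final matrix $\Sigma'=\Sigma_j$ has radius $4\delta$.

All eigenvalues of $Q$ relative to $\Sigma'$ are at least one, and their product is $\Delta_j$. By interlacing, every surjective $T'$ satisfies

$$\det(T'QT'^{\mathsf T})\le\Delta_j\det(T'\Sigma'T'^{\mathsf T}).$$

Thus $\Psi(s^2\Sigma')\le\Psi(s^2Q)+2\Phi(\varepsilon)$, and Lemma 4.4 i applies. Q.E.D.

**Theorem 4.6:**

For every convex body, every norm, every $\varepsilon>0$ and every $0<p<1$,

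$$\Lambda(\varepsilon)\le C_p\Big[1+\sup_{0<t\le1}t^p\,\Phi(t\varepsilon)\Big].$$

*Proof:*

The body $K-K$ contains a translate of $K$. By Theorem 4.1 iii, its function $\Phi$ at $\varepsilon$ is at most that of $K$ at $\varepsilon/4$. So one may assume that $K$ is symmetric.

Put $\theta=(1+p)/2$. Let $M(\varepsilon)$ be the infimum of the numbers $M\ge1$ for which some $\Sigma$ of radius $\varepsilon$ satisfies

$$\Psi(t^2\Sigma)\le Mt^{-\theta}\qquad(0<t\le1). \tag{6}$$

Let $\kappa\ge1$ be the constant of Lemma 4.3, so that $\Lambda(\varepsilon)\le\kappa M(\varepsilon)$.

Take $\Sigma$ and $M$ as in (6). Then $\mu\le\kappa M$. Let $\Sigma'$ be given by Lemma 4.5. For a number $\lambda\ge1$ to be chosen, put

$$\Sigma_+=\lambda^2(\Sigma+\Sigma'),\qquad\Theta=(1+4C_1)\lambda.$$

The matrix $\Sigma_+$ has radius $\Theta\varepsilon$. Let $0<t\le1$ and $s=\lambda t$. If $s\le12$, then (6) gives

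$$\Psi(t^2\Sigma_+)\le\Psi\big((s/12)^2\Sigma\big)\le12Ms^{-\theta}.$$

If $s\ge12$, then Lemma 4.5 gives

$$\Psi(t^2\Sigma_+)\le\Psi(s^2\Sigma')\le12\kappa Ms^{-\theta}+2\Phi(\varepsilon).$$

These two estimates show that

$$M(\Theta\varepsilon)\le12\kappa\lambda^{-\theta}M(\varepsilon)+2\Phi(\varepsilon)+1.$$

Since $\theta>p$, one can fix $\lambda$, depending only on $p$, so that $12\kappa\lambda^{-\theta}\le\frac12\Theta^{-p}$. Iterating $L$ times gives

$$M(\varepsilon)\le\sum_{l=0}^{L-1}2^{-l}\Theta^{-pl}\big(2\Phi(\Theta^{-l-1}\varepsilon)+1\big)+2^{-L}\Theta^{-pL}M(\Theta^{-L}\varepsilon). \tag{7}$$

To dispose of the last term, fix $\Sigma_0$ of radius one, and $R_0$ with $K\subset R_0\Sigma_0^{1/2}B$. Then

$$\Psi(t^2\delta^2\Sigma_0)\le n\log_+(2R_0/t\delta).$$

So for the given body and norm, $M(\delta)=O(\log(1/\delta))$ as $\delta\to0$. The last term of (7) therefore tends to zero as $L\to\infty$. The sum in (7) is at most

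$$2+4\Theta^p\sup_{0<t\le1}t^p\,\Phi(t\varepsilon).$$

Q.E.D.

## References

1. Bobkov, S. and Madiman, M., "The entropy per coordinate of a random vector is highly constrained under convexity conditions," IEEE Trans. Inform. Theory 57 (2011).
2. Braun, G., Guzmán, C. and Pokutta, S., "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," IEEE Trans. Inform. Theory 63 (2017) 4709–4724.
3. Bullins, B., Guzmán, C., Martínez-Rubio, D. and Molina, M., "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687 (2026).
4. Dadush, D., Nikolov, A., Talwar, K. and Tomczak-Jaegermann, N., "Balancing vectors in any norm," Proc. FOCS (2018).
5. Gladin, E., "Dimension-adaptive accuracy certificates for convex optimization," arXiv:2610.11448 (2026).
6. Goffin, J.-L., "Convergence rates of the ellipsoid method on general convex functions," Technical Report SOL 81-3, Stanford University (1981).
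7. Hadwiger, H., "Das Wills'sche Funktional," Monatsh. Math. 79 (1975).
8. Klartag, B. and Lehec, J., "Affirmative resolution of Bourgain's slicing problem using Guan's bound," Geom. Funct. Anal. 35 (2025).
9. Levin, A.Y., "On an algorithm for the minimization of convex functions," Soviet Math. Doklady 6 (1965) 286–290.
10. Liu, A., Paes Leme, R. and Schneider, J., "Optimal contextual pricing and extensions," Proc. SODA (2021).
11. Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O. and Dvinskikh, D., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910 (2026).
12. Lovász, L. and Vempala, S., "The geometry of logconcave functions and sampling algorithms," Random Structures Algorithms 30 (2007).
13. Martínez-Rubio, D. and Guzmán, C., "Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates," arXiv:2609.20701 (2026).
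14. McMullen, P., "Inequalities between intrinsic volumes," Monatsh. Math. 111 (1991).
15. Milman, E., "On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies," Int. Math. Res. Not. (2015).
16. Milman, V.D. and Pisier, G., "Gaussian processes and mixed volumes," Ann. Probab. 15 (1987).
17. Mourtada, J., "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279 (2023).
18. Nemirovskii, A.S. and Yudin, D.B., "Problem Complexity and Method Efficiency in Optimization," Wiley, 1983.
19. Obozov, M. and Gasnikov, A., "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288 (2026).
20. Paouris, G., "Concentration of mass on convex bodies," Geom. Funct. Anal. 16 (2006).
21. Pisier, G., "The Volume of Convex Bodies and Banach Space Geometry," Cambridge University Press, 1989.
22. Schneider, R., "Convex Bodies: The Brunn–Minkowski Theory," second edition, Cambridge University Press, 2014.
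23. Šidák, Z., "Rectangular confidence regions for the means of multivariate normal distributions," J. Amer. Statist. Assoc. 62 (1967).
24. Srebro, N. and Sridharan, K., "On convex optimization, fat shattering and learning," manuscript.
25. van der Vaart, A.W. and Wellner, J.A., "Weak Convergence and Empirical Processes," Springer, 1996.
26. Vershynin, R., "Integer cells in convex sets," Adv. Math. 197 (2005).
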